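# Equivalence of strong convergence theorems for split optimization and split feasibility problems in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study when algorithms for convex and split problems converge strongly without an anchor or a regularizing term. For a lower semicontinuous convex function that attains its minimum, we introduce a class of descent methods and prove that either all of them converge strongly from every starting point or none of them does. The alternative is decided by a condition on the sublevel sets. The class contains the forward-backward algorithm, for admissible step sizes whose partial sums grow at most geometrically, and its inertial variants with subcritical momentum. Both restrictions are sharp. In particular, there is a continuous norm on $\ell^2$ for which the proximal point algorithm converges strongly from every starting point while FISTA does not. As applications, we consider consistent split optimization and split feasibility problems. Within specified parameter ranges, strong convergence from every starting point does not depend on the step sizes, on the resolvent parameters, or on the choice between almost cyclic and random order.

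**MSC:** 47H09; 47J25; 65K10; 90C25

**Keywords:** split feasibility problem; split optimization problem; strong convergence; resolvent mapping; FISTA

## 1 Introduction

Let $H_1,H_2$ be real Hilbert spaces, let $A:H_1\to H_2$ be a nonzero bounded linear operator, and let $C\subseteq H_1$ and $Q\subseteq H_2$ be nonempty closed convex sets. The split feasibility problem of Censor and Elfving [1] reads:

$$\text{(SFP)}\quad\text{Find }\bar x\in C\text{ with }A\bar x\in Q.$$

In 2002, Byrne [2] proposed to solve it by the CQ algorithm

$$x_{n+1}=P_C\bigl(x_n-\rho_nA^*(I-P_Q)Ax_n\bigr).\tag{1.1}$$

In 2011, Moudafi [3] replaced the projections by resolvents of maximal monotone mappings. For the subdifferentials of proper lower semicontinuous convex functions $f$ and $g$, this leads to the split optimization problem:

$$\text{(SFOP)}\quad\text{Find }\bar x\in\arg\min f\text{ with }A\bar x\in\arg\min g.$$

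With $J^f_\beta:=(I+\beta\partial f)^{-1}$ and variable parameters, Moudafi's algorithm iterates the mappings

$$T_n:=J^f_{\beta_n}\bigl(I-\rho_nA^*(I-J^g_{\beta_n})A\bigr).\tag{1.2}$$

Such iterations converge weakly, and the examples of Baillon [4], Güler [5] and Hundal [6] show that strong convergence can fail. In 2013, Chuang [7] proved strong convergence of the anchored iteration

$$x_{n+1}=a_nu+b_nx_n+c_nT_nx_n\tag{1.3}$$

when $a_n\to0$, $\sum a_n=\infty$ and the other parameters obey suitable bounds. Many variants without an anchor are also in use, with self-adaptive step sizes [8], with inertia [9, 10], or with another order of the constraints. This raises a basic question: *if one algorithm without an anchor fails to converge strongly on a given problem, can another one do better?*

Strong convergence has mostly been studied one algorithm at a time. For even functions it holds for the subgradient flow [11], for the proximal point algorithm [12] and for subcritical inertial dynamics [13]. For FISTA it holds on affinely constrained quadratic problems [14], but Bauschke and Tung [15] recently showed that it fails in general. Counterexamples for other projection and proximal methods are given in [16].

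The closest results to ours are the asymptotic equivalence theorems of Passty [17], Güler [5], Alvarez and Peypouquet [18], and Contreras and Peypouquet [19]. They compare evolutions at equal times, typically a flow and its discretization. We instead compare two sequences at comparable *values of the objective*. They may then come from different algorithms and move at unrelated speeds.

We obtain the following results for a lower semicontinuous convex function $F$, normalized so that $\min F=0$.

1. Either all descent methods (Definition 3.2) converge strongly from every starting point, or none does. The first case is characterized by the sublevel sets of $F$, and it persists if $F$ is changed by bounded factors (Section 3).
2. Forward-backward algorithms with admissible step sizes are descent methods when the partial sums of the step sizes grow at most geometrically. So are inertial algorithms with subcritical momentum, and also FISTA itself when $\sqrt F$ is convex (Section 4).
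3. For the proximal point algorithm, the equivalence fails for every sequence of parameters that violates the growth condition. It also fails at critical momentum, even when $F$ is a norm. Thus acceleration alone can destroy strong convergence (Section 5).
4. For consistent problems (SFOP) and (SFP), and in the parameter ranges of Section 6, the question above has a negative answer. The same condition decides whether $\sum a_n=\infty$ is needed for strong convergence of (1.3).

The equivalences concern convergence from *every* starting point. We make no claim for a single starting point, or for monotone mappings that are not subdifferentials.

## 2 Preliminaries

All Hilbert spaces are real. We write $\Gamma(H)$ for the set of lower semicontinuous convex functions $F:H\to[0,\infty]$ whose zero set $\Omega_F$ is nonempty. Every proper lower semicontinuous convex function with a minimizer belongs to $\Gamma(H)$ after its minimum is subtracted. We use the identity

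$$\|\lambda x+(1-\lambda)y\|^2=\lambda\|x\|^2+(1-\lambda)\|y\|^2-\lambda(1-\lambda)\|x-y\|^2.\tag{2.1}$$

**Lemma 2.1** [20, Proposition 12.30] *For $f\in\Gamma(H)$ and $\beta>0$, the function $M^f_\beta(x):=\min_y\{\beta f(y)+\frac12\|x-y\|^2\}$ is convex and differentiable. Its gradient is the nonexpansive mapping $I-J^f_\beta$.*

By its definition, $M^f_\beta$ has the same zeros as $f$, and

$$\min\{1,\beta\}M^f_1\le M^f_\beta\le\max\{1,\beta\}M^f_1.\tag{2.2}$$

**Lemma 2.2** (cf. [9]) *Let $F=\varphi+\psi$, where $\varphi$ is convex with an $L$-Lipschitz gradient and $\psi$ is proper, lower semicontinuous and convex. Let $\beta>0$ and $x^+=J^\psi_\beta(x-\beta\nabla\varphi(x))$. Then, for all $y$,*

$$\|x^+-y\|^2+2\beta F(x^+)\le\|x-y\|^2+2\beta F(y)+(\beta L-1)\|x^+-x\|^2.$$

*Proof* Add the subgradient inequalities for $\psi$ at $x^+$ and for $\varphi$ at $x$ to the quadratic upper bound for $\varphi(x^+)$. This gives $F(x^+)\le F(y)+\beta^{-1}\langle x-x^+,x^+-y\rangle+\frac L2\|x^+-x\|^2$. Now expand the inner product. □

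**Lemma 2.3** *Let $h\in\Gamma(H)$ have an $L$-Lipschitz gradient, $L>0$. Let $0<\varepsilon<1$, $0<\rho L\le2-\varepsilon$ and $x^+=x-\rho\nabla h(x)$. Then, for all $y$,*

(i) *$\|\nabla h(x)\|^2\le2Lh(x)$ and $h(y)\le2h(x)+L\|x-y\|^2$;*

(ii) *$\|x^+-y\|^2\le\|x-y\|^2-\varepsilon\rho h(x)+6\varepsilon^{-1}\rho h(y)$.*

*Proof* By [20, Theorem 18.15],

$$h(y)\ge h(x)+\langle\nabla h(x),y-x\rangle+\tfrac1{2L}\|\nabla h(x)-\nabla h(y)\|^2.$$

Taking the base point in $\Omega_h$ gives the first inequality in (i). The second then follows from the quadratic upper bound for $h(y)$. Moreover,

$$\begin{aligned}\|x^+-y\|^2-\|x-y\|^2&\le2\rho\bigl(h(y)-h(x)\bigr)+\tfrac\rho L\bigl[(\rho L-1)\|\nabla h(x)\|^2+2\|\nabla h(x)\|\|\nabla h(y)\|\bigr]\\&\le2\rho\bigl[h(y)-\varepsilon h(x)+2\sqrt{h(x)h(y)}\bigr].\end{aligned}$$

Since $2\sqrt{h(x)h(y)}\le\frac\varepsilon2h(x)+\frac2\varepsilon h(y)$, we obtain (ii). □

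**Lemma 2.4** *Let $\gamma_n>0$ and $\sum\gamma_n=\infty$.*

(i) *If $W_n\ge0$ is nonincreasing and $\sum\gamma_nW_n<\infty$, then $(1+\sum_{j<n}\gamma_j)W_n\to0$.*

(ii) *If $\gamma_n\le1$, $q_n\to0$ and $e_{n+1}=(1-\gamma_n)e_n+\gamma_nq_n$, then $e_n\to0$.*

*Proof* In (i), $W_n\to0$, and for $m<n$ the quantity is at most $(1+\sum_{j<m}\gamma_j)W_n+\sum_{j\ge m}\gamma_jW_j$. Part (ii) is standard; see [21]. □

## 3 Descent sequences and the equivalence theorem

In this section $F\in\Gamma(H)$ and $p\in\Omega_F$ are fixed. A subgradient trajectory approaches every point at which $F$ is smaller than its current value. This is the fact behind self-contracted curves [22]. We weaken it by a constant factor and by a vanishing reserve, in the spirit of quasi-Fejér sequences [23].

**Definition 3.1** A sequence $\{x_n\}_{n\ge0}$ is a *descent sequence* for $F$, with constant $\kappa\ge1$, if there are real numbers $r_n\ge F(x_n)$ and $e_n\ge0$ such that $\liminf r_n=0$, $e_n\to0$, and

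$$\|x_{n+1}-y\|^2+e_{n+1}\le\|x_n-y\|^2+e_n\quad\text{whenever }\kappa F(y)\le r_n.\tag{3.1}$$

**Definition 3.2** A *descent method* for $F$ assigns to each $x_0\in\operatorname{dom}F$ a descent sequence starting at $x_0$. The constant $\kappa$ must be independent of $x_0$, and $e_0\le\kappa F(x_0)$. The method *converges strongly* if all its sequences do.

In both definitions $\kappa$ may be increased. By (3.1), the numbers $G_n:=\|x_n-p\|^2+e_n$ decrease to a limit $G$. By lower semicontinuity, a strong limit of a descent sequence lies in $\Omega_F$.

The following comparison theorem is our main tool.

**Theorem 3.1** *Let a descent sequence $\{x_n\}$ and a descent method for $F$ be given, with a common constant $\kappa$. Suppose that $r_n>0$ for $n\ge K$, and let $\{v_k\}$ be the sequence of the method with $v_0=x_K$. Then there are nondecreasing indices $k(n)$ such that*

$$\|x_n-v_{k(n)}\|^2\le e_K+\kappa r_K+(\kappa^2-1)(G_K-G)\quad\text{for all }n\ge K.\tag{3.2}$$

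*Proof* Let $r'_k$ and $e'_k$ be the numbers attached to $\{v_k\}$, and put

$$\Psi(n,k):=\|x_n-v_k\|^2+e_n+e'_k+(\kappa^2-1)G_n.$$

Case 1: $r'_k\ge\kappa r_n$. Then $\kappa F(x_n)\le r_k'$. Applying (3.1) to $\{v_k\}$ with $y=x_n$ gives $\Psi(n,k+1)\le\Psi(n,k)$.

Case 2: $r'_k<\kappa r_n$. Put $y:=p+\kappa^{-2}(v_k-p)$. By convexity, $\kappa F(y)\le F(v_k)/\kappa\le r_n$. By (2.1), for all $x$,

$$\kappa^2\|x-y\|^2=\|x-v_k\|^2+(\kappa^2-1)\|x-p\|^2-(1-\kappa^{-2})\|v_k-p\|^2.\tag{3.3}$$

Hence (3.1) for $\{x_n\}$, multiplied by $\kappa^2$, says that $\Psi(n+1,k)\le\Psi(n,k)$.

Set $k(K-1):=0$, and let $k(n)$ be the least $k\ge k(n-1)$ with $r'_k<\kappa r_n$. It exists because $r_n>0=\liminf r'_k$. The two cases give

$$\Psi(n+1,k(n))\le\Psi(n,k(n))\le\Psi(n,k(n-1)).$$

Therefore $\Psi(n,k(n))\le\Psi(K,0)=e_K+e_0'+(\kappa^2-1)G_K$. Since $e'_0\le\kappa r_K$ and $G_n\ge G$, (3.2) follows. □

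Call a sequence $\{w_k\}\subseteq\operatorname{dom}F$ a *chain* if $F(w_k)\to0$ and $\sum\delta_k<\infty$, where

$$\delta_k:=\sup\bigl\{\langle w_k-w_{k+1},y-w_{k+1}\rangle:F(y)\le F(w_k)\bigr\}\ge0.$$

This notion involves only the sublevel sets of $F$. We say that $F$ has **property (S)** if every chain converges strongly.

**Theorem 3.2** *For $F\in\Gamma(H)$, the following are equivalent:*

(i) *$F$ has property* (S);

(ii) *some descent method for $F$ converges strongly;*

(iii) *every descent method for $F$ converges strongly;*

(iv) *every descent sequence for $F$ converges strongly.*

*Proof* For any sequence $\{w_k\}$,

$$\|w_{k+1}-y\|^2-\|w_k-y\|^2\le2\langle w_k-w_{k+1},y-w_{k+1}\rangle.\tag{3.4}$$

So a chain is a descent sequence, with $\kappa=1$, $r_k=F(w_k)$ and $e_k=2\sum_{j\ge k}\delta_j$. Thus (iv) implies (i). Clearly (iv) also implies (iii).

Next, let $w_0\in\operatorname{dom}F$ and $w_{k+1}=J^F_1w_k$. Then

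$$\langle w_k-w_{k+1},y-w_{k+1}\rangle\le F(y)-F(w_{k+1})\quad\text{for all }y.\tag{3.5}$$

Taking $y=p$ and using (3.4) gives $\sum F(w_k)<\infty$. Also $\delta_k\le F(w_k)-F(w_{k+1})$. Hence $\{w_k\}$ is a chain with $e_0\le2F(w_0)$, and this iteration is a descent method. So each of (i) and (iii) implies (ii).

Finally, assume (ii), and let $\{x_n\}$ be a descent sequence. If $r_n=0$, then $x_n\in\Omega_F$, and (3.1) gives $\|x_m-x_n\|^2\le e_n$ for all $m\ge n$. So $\{x_n\}$ converges if $r_n=0$ infinitely often.

Otherwise Theorem 3.1 applies for all large $K$, and we can choose $K$ to make the right side of (3.2) arbitrarily small. The sequence $\{v_{k(n)}\}$ converges, because $\{v_k\}$ converges and $k(n)$ is nondecreasing. Hence $\{x_n\}$ is a Cauchy sequence. □

**Corollary 3.1** *Let $F,\tilde F\in\Gamma(H)$.*

(i) *If $c^{-1}F\le\tilde F\le cF$ for some $c\ge1$, then $F$ has property* (S) *if and only if $\tilde F$ does.*

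(ii) *If $F$ is even, then $F$ has property* (S).

*Proof* (i) A descent sequence for one function is a descent sequence for the other, with $cr_n$ and $c^2\kappa$ in place of $r_n$ and $\kappa$.

(ii) We repeat the argument of [11, 12]. Let $w_{k+1}=J_1^Fw_k$ and $n<m$. By (3.4) and (3.5) with $y=-w_m$, we have $\|2w_m\|\le\|w_n+w_m\|$. That is, $\|w_n-w_m\|^2\le2(\|w_n\|^2-\|w_m\|^2)$. So this descent method converges strongly. □

## 4 Forward-backward and inertial algorithms

In this section $F=\varphi+\psi\in\Gamma(H)$ is as in Lemma 2.2, $x_0\in\operatorname{dom}F$, and $F_n:=F(x_n)$. The case $\varphi=0$, $L=0$ is allowed.

**Theorem 4.1** *Let $\beta_n>0$ satisfy $\sum\beta_n=\infty$, $\sup\beta_nL<2$ and*

$$\sup_{n\ge1}\frac{\beta_n}{\beta_0+\dots+\beta_{n-1}}<\infty.\tag{4.1}$$

*Then $x_{n+1}=J^\psi_{\beta_n}(x_n-\beta_n\nabla\varphi(x_n))$ is a descent method for $F$. Hence it converges strongly from every starting point if and only if $F$ has property* (S).

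*Proof* Lemma 2.2 with $y=x_n$ gives $(2-\beta_nL)\|x_{n+1}-x_n\|^2\le2\beta_n(F_n-F_{n+1})$. So $F_n$ is nonincreasing. If $\beta_nL>1$, then $\beta_n/(2-\beta_nL)$ is bounded independently of $n$. Hence there is $b\ge0$, independent of $x_0$, with

$$(\beta_nL-1)\|x_{n+1}-x_n\|^2\le b(F_n-F_{n+1}).$$

Put $\tau_n:=\beta_0+\sum_{j<n}\beta_j$ and $e_n:=(\tau_n+b)F_n$. By (4.1), $\beta_n\le\Lambda\tau_n$ for some $\Lambda\ge1$. Lemma 2.2 now yields

$$\begin{aligned}\|x_{n+1}-y\|^2+e_{n+1}-\|x_n-y\|^2-e_n&\le2\beta_nF(y)-\beta_nF_{n+1}-\tau_n(F_n-F_{n+1})\\&\le\beta_n\bigl(2F(y)-F_n/\Lambda\bigr).\end{aligned}$$

Taking $y\in\Omega_F$ gives $\sum\beta_nF_n<\infty$. So $F_n\to0$ and $e_n\to0$ by Lemma 2.4(i). Definition 3.2 holds with $r_n=F_n$ and $\kappa=\max\{2\Lambda,\beta_0+b\}$. □

**Remark 4.1** A solution of $\dot x\in-\partial F(x)$, sampled at integer times, has nonincreasing values and satisfies $\|x_{n+1}-y\|^2+2F_{n+1}\le\|x_n-y\|^2+2F(y)$; see [24]. By the same proof, (S) is equivalent to strong convergence of all subgradient trajectories. The comparison of these trajectories with the proximal point algorithm for bounded parameters goes back to Güler [5].

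We turn to inertial algorithms. Let $1\le t_1\le t_2\le\cdots$, $t_0:=t_1$ and $x_{-1}:=x_0$. For $\beta>0$ with $\beta L\le1$, define

$$y_n=x_n+\frac{t_n-1}{t_{n+1}}(x_n-x_{n-1}),\qquad x_{n+1}=J^\psi_\beta\bigl(y_n-\beta\nabla\varphi(y_n)\bigr).\tag{4.2}$$

Following [25], we assume that

$$t_{n+1}^2-t_n^2\le\theta t_{n+1}\quad\text{for all }n.\tag{4.3}$$

The *subcritical* case $\theta<1$ includes every constant inertial coefficient in $[0,1)$. It also includes the choice $t_n=(n+a-1)/a$, $a>2$, of [10]. The two usual *critical* choices, for which $\theta=1$, are

$$t_n=\tfrac{n+1}2\qquad\text{and}\qquad t_1=1,\quad t_{n+1}^2-t_{n+1}=t_n^2.\tag{4.4}$$

The second choice gives Nesterov's method [26] and FISTA [9].

**Theorem 4.2** *Assume* (4.3), *where either $\theta<1$, or $\theta=1$ and $\sqrt F$ is convex. Then* (4.2) *is a descent method for $F$. Hence it converges strongly from every starting point if and only if $F$ has property* (S).

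*Proof* Write $t:=t_{n+1}$, and note that $t\le t_n+1\le2t_n$. For $y\in\operatorname{dom}F$, put $w:=(1-1/t)x_n+y/t$. We claim that, for a constant $c\in(0,1]$,

$$t^2F(w)\le(t_n^2-ct)F_n+3tF(y).\tag{4.5}$$

If $\theta<1$, this follows from convexity and (4.3). If $\sqrt F$ is convex, then

$$t^2F(w)\le\bigl((t-1)\sqrt{F_n}+\sqrt{F(y)}\bigr)^2\le(t-1)(t-\tfrac12)F_n+(1+2t)F(y).$$

Here $(t-1)(t-\frac12)\le t_n^2-t/6$. For $t\ge\frac32$ this follows from $t^2-t\le t_n^2$, and for $t<\frac32$ it follows from $t_n\ge1$. So (4.5) holds in both cases.

The next estimates are of a familiar type [10, 25]. Put

$$z_n:=x_n+(t_n-1)(x_n-x_{n-1}),\qquad\Delta_n:=\|x_n-x_{n-1}\|^2,\qquad W_n:=2\beta F_n+\Delta_n.$$

Then

$$y_n=(1-1/t)x_n+z_n/t,\qquad x_{n+1}=(1-1/t)x_n+z_{n+1}/t.\tag{4.6}$$

Lemma 2.2 with comparison point $w$, together with (4.5), gives

$$\|z_{n+1}-y\|^2+2\beta t^2F_{n+1}\le\|z_n-y\|^2+2\beta(t_n^2-ct)F_n+6\beta tF(y).$$

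With comparison point $x_n$, it gives $W_{n+1}\le2\beta F_n+t^{-2}(t_n-1)^2\Delta_n$. So $W_n$ is nonincreasing, and

$$t^2W_{n+1}\le t_n^2W_n+2\beta tF_n-\tfrac t2\Delta_n.$$

Consequently, $E_n(y):=\|z_n-y\|^2+2\beta t_n^2F_n+\frac c2t_n^2W_n$ satisfies

$$E_{n+1}(y)\le E_n(y)+t\bigl(6\beta F(y)-\tfrac c4W_n\bigr).\tag{4.7}$$

Taking $y\in\Omega_F$ gives $\sum t_{n+1}W_n<\infty$. By (4.3) and Lemma 2.4(i), $t_n^2W_n\to0$.

The function $E_n$ is centered at $z_n$, where $F$ is not controlled. We therefore average it. Define

$$P_0:=E_0,\qquad P_{n+1}:=(1-1/t)P_n+E_{n+1}/t.$$

By (2.1), (4.6) and induction, $P_n(y)=\|x_n-y\|^2+e_n$, where $e_0=(2+c)\beta t_0^2F_0$ and

$$e_{n+1}=(1-1/t)e_n+q_n/t,\qquad q_n:=(t^2-t)\Delta_{n+1}+2\beta t^2F_{n+1}+\tfrac c2t^2W_{n+1}.$$

We have $0\le q_n\le2t^2W_{n+1}\to0$ and $\sum1/t_n=\infty$. So $e_n\ge0$, and $e_n\to0$ by Lemma 2.4(ii).

Let $r_n:=W_n/(2\beta)\ge F_n$, and suppose that $(12/c)F(y)\le r_n$. Since $r_n$ is nonincreasing, (4.7) gives $E_0(y)\ge\dots\ge E_{n+1}(y)$. As $P_n$ is a convex combination of $E_0,\dots,E_n$, we get $P_n(y)\ge E_{n+1}(y)$. Hence $P_{n+1}(y)\le P_n(y)$, which is (3.1). We may take $\kappa=\max\{12/c,3\beta t_0^2\}$. □

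## 5 Sharpness of the assumptions

Here $\{\mathbf e_j\}$ is the standard basis of $\ell^2$, and $x(j):=\langle x,\mathbf e_j\rangle$. We first show that (4.1) is exactly the growth condition needed for the proximal point algorithm. The construction uses quarter circles, as in [6].

**Theorem 5.1** *Let $\beta_n>0$, and suppose that* (4.1) *fails. Then there is a continuous function $F\in\Gamma(\ell^2)$ without property* (S) *such that $x_{n+1}=J^F_{\beta_n}x_n$ converges strongly from every starting point.*

*Proof* For $j\ge1$, let stage $j$ consist of the points

$$\cos\frac{i\pi}{2^{j+1}}\,\mathbf e_j+\sin\frac{i\pi}{2^{j+1}}\,\mathbf e_{j+1},\qquad0\le i<2^j.$$

List all these points in order as $\{w_k\}$. Put $g_k:=w_k-w_{k+1}$ and $\ell_k:=\|g_k\|^2\le1$. Then $\sum\ell_k<\infty$, and

$$\langle g_k,w_k\rangle=-\langle g_k,w_{k+1}\rangle=\ell_k/2,\qquad\langle g_l,w_k\rangle\le0\quad(l<k).$$

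Let $\gamma_j$ be the product of the numbers $\ell_k/2$ over stage $j$.

Since (4.1) fails, $\sum\beta_n=\infty$. So we can choose $1\le n_1<n_2<\cdots$ such that the numbers

$$S_j:=\sum_{n<n_j}\beta_n,\qquad\Lambda_j:=\frac1{jS_j},\qquad\mu_j:=\gamma_j\Lambda_j$$

satisfy $\beta_{n_j}\mu_j\ge j^2$ and $\Lambda_{j+1}\le\mu_j$. Put $\lambda_k:=\Lambda_j$ at the first index of stage $j$, and $\lambda_{k+1}:=\lambda_k\ell_k/2$ within a stage. Define

$$F(x):=\max\Bigl\{\sup_k\lambda_k\langle g_k,x\rangle,\ \sup_j\mu_j|x(j)|\Bigr\}.$$

This function is continuous and sublinear, and $\Omega_F=\{0\}$.

If $k$ belongs to stage $j$, then $\lambda_l$ for $l>k$ and $\mu_i$ for $i\ge j$ are at most $\lambda_k\ell_k/2$. Hence $F(w_k)=\lambda_k\ell_k/2\to0$. If $F(y)\le F(w_k)$, then $\langle g_k,y\rangle\le\ell_k/2$, so $\delta_k\le\ell_k$. Thus $\{w_k\}$ is a chain. It contains every $\mathbf e_j$, so (S) fails.

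Now let $x_{n+1}=J^F_{\beta_n}x_n$ and $R:=\|x_0\|$. The norms $\|x_n\|$ are nonincreasing. Let $\Pi_j$ be the projection onto the coordinates greater than $j$. On its range we have $F\le\Lambda_j\|\cdot\|$, so every subgradient $v$ of $F$ satisfies $\|\Pi_jv\|\le\Lambda_j$. Therefore

$$\|\Pi_jx_{n_j}\|\le\|\Pi_jx_0\|+1/j.$$

For $x:=x_{n_j+1}$, sublinearity gives $\|x\|^2+\beta_{n_j}F(x)=\langle x_{n_j},x\rangle\le R^2$. So $|x(i)|\le R^2/j^2$ for $i\le j$, and

$$\|x\|^2\le\langle x_{n_j},x\rangle\le R\bigl(R^2j^{-3/2}+\|\Pi_jx_0\|+1/j\bigr).$$

The right side tends to $0$ as $j\to\infty$. Hence $x_n\to0$. □

At critical momentum the iterates are now known to converge weakly [27, 28]. We show that they can fail to converge strongly on a problem for which every descent method succeeds. The function is a weighted version of the chain functions used in complexity lower bounds [29].

**Theorem 5.2** *Let $\{t_n\}$ be either sequence in* (4.4). *There are a continuous norm $F$ on $\ell^2$ and a point $x_0$ such that* (4.2), *with $\varphi=0$, $\psi=F$ and $\beta=1$, converges weakly but not strongly to $0$. The function $F$ has property* (S).

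*Proof* Step 1: reformulation. By (4.6), it suffices to find sequences with $z_0=x_0$ and

$$x_n=(1-1/t_n)x_{n-1}+z_n/t_n,\qquad(z_{n-1}-z_n)/t_n\in\partial F(x_n)\qquad(n\ge1).\tag{5.1}$$

Put $\omega_n:=n/2$ for the first choice in (4.4), and $\omega_n:=t_n$ for the second. In both cases $V_n:=\sum_{j=1}^n\omega_j$ equals $t_n\omega_n$. So the first relation in (5.1) means that

$$V_nx_n=X_n:=\sum_{j=1}^n\omega_jz_j.$$

Also $0\le t_n-\omega_n\le\frac12$ and $n/2\le t_n\le n$. Hence $\tau_n:=\sum_{j=1}^nt_j\ge n^2/4$.

Step 2: blocks. Let $q:=5/4$, let $N$ be large, and put $\varepsilon_k:=(Nq^k)^{-1/2}$. All $O$-constants below are absolute. For $k\ge0$, let $n_k$ be the least $n\ge0$ with $\tau_n\ge4N(q^k-1)$. Then $n_0=0$, $n_{k+1}=O(1/\varepsilon_k)$, and

$$h_k:=\tau_{n_{k+1}}-\tau_{n_k}=Nq^k(1+O(\varepsilon_k)).$$

On $I_k:=\{n_k+1,\dots,n_{k+1}\}$, put $\sigma_n:=(\tau_n-\tau_{n_k})/h_k$. Since $\sum_{I_k}t_n\sigma_n=h_k/2+\sum_{I_k}t_n^2/(2h_k)$, both numbers

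$$\alpha_k:=\sum_{n\in I_k}\omega_n\sigma_n,\qquad\alpha'_k:=\sum_{n\in I_k}\omega_n(1-\sigma_n)$$

are of the form $h_k(\frac12+O(\varepsilon_k))$.

Set $\alpha_{-1}:=0$. Define positive numbers $c_k$, $k\ge0$, by $c_1=1$ and

$$c_{k+1}^2\alpha_k\Bigl(\frac1{h_k}+\frac1{h_{k+1}}\Bigr)=\frac{c_k^2(\alpha_{k-1}+\alpha'_k)}{h_k}.\tag{5.2}$$

For $k\ge1$ we have $c_{k+1}^2/c_k^2=1+O(\varepsilon_k)$, and therefore $c_k=1+O(N^{-1/2})$. Define

$$g_k:=\frac{c_k\mathbf e_k-c_{k+1}\mathbf e_{k+1}}{h_k},\qquad F(x):=\sup_{k\ge0}|\langle g_k,x\rangle|.$$

If $F(x)=0$, then $c_kx(k)$ is constant, so $x=0$. Thus $F$ is a continuous norm. It has property (S) by Corollary 3.1(ii).

Put $x_0=z_0:=c_0\mathbf e_0$, and

$$z_n:=(1-\sigma_n)c_k\mathbf e_k+\sigma_nc_{k+1}\mathbf e_{k+1},\qquad x_n:=X_n/V_n\qquad(n\in I_k).$$

Then $(z_{n-1}-z_n)/t_n=g_k$ on $I_k$. So, writing $\xi_i(n):=\langle g_i,X_n\rangle$, we obtain (5.1) once we prove

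$$\xi_k(n)\ge|\xi_i(n)|\quad\text{for all }n\in I_k\text{ and all }i.\tag{5.3}$$

Step 3: proof of (5.3). The coordinate $X_n(k)$ is nondecreasing in $n$. It vanishes for $n\le n_{k-1}$, equals $c_k\alpha_{k-1}$ at $n=n_k$, and equals $c_k(\alpha_{k-1}+\alpha'_k)$ for $n\ge n_{k+1}$. Put $m_k:=c_k^2\alpha_{k-1}/h_k$. Using (5.2), we find

$$\xi_k(n_k)=m_k,\qquad\xi_k(n_{k+1})=m_{k+1},\qquad\xi_k(n)=m_{k+1}-\frac{c_{k+1}^2\alpha'_{k+1}}{h_k}=:m_k^\infty\quad(n\ge n_{k+2}).$$

Here $m_0=0$, $m_k=\frac25+O(N^{-1/2})$ for $k\ge1$, and $m_k^\infty=-\frac9{40}+O(N^{-1/2})$. Fix $N$ so large that $m_k\ge\frac13$ for $k\ge1$ and $-\frac13\le m_k^\infty\le0$ for all $k$.

Let $d$ be a vector with $\langle d,g_k\rangle\ge0$. Then $\langle d,z_n\rangle$ is nonincreasing on $I_k$, and $\langle d,X_n\rangle$ has increments $\omega_n\langle d,z_n\rangle$. So on $n_k\le n\le n_{k+1}$, the function $\langle d,X_n\rangle$ is at least the smaller of its two end values. Since $\langle g_k,g_{k\pm1}\rangle<0$, we can apply this to $d=g_k$ and $d=g_k-g_{k\pm1}$. For $n\in I_k$ we obtain the following.

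- We have $\xi_k(n)\ge\min\{m_k,m_{k+1}\}\ge0$, and $\xi_k(n)\ge\frac13$ if $k\ge1$.
- The end values of $\xi_k-\xi_{k+1}$ are $m_k$ and $0$. Since $X_n(k+2)=0$, we get $0\le\xi_{k+1}(n)\le\xi_k(n)$.
- For $k\ge1$, the end values of $\xi_k-\xi_{k-1}$ are $0$ and $m_{k+1}-m^\infty_{k-1}>0$. Since $\xi_{k-1}$ is nonincreasing on $I_k$, we get $-\frac13\le m^\infty_{k-1}\le\xi_{k-1}(n)\le\xi_k(n)$.
- For $i\le k-2$, $|\xi_i(n)|=|m_i^\infty|\le\frac13$. For $i\ge k+2$, $\xi_i(n)=0$.

This proves (5.3).

Step 4: the limit. The points $x_n$ are convex combinations of the bounded sequence $\{z_j\}$. Each coordinate of $X_n$ is eventually constant and $V_n\to\infty$, so $x_n\rightharpoonup0$. On the other hand, $V_{n_{k+1}}\le\tau_{n_{k+1}}=O(h_k)$. Hence $\|x_{n_{k+1}}\|\ge c_k\alpha'_k/V_{n_{k+1}}$ is bounded away from $0$. □

**Remark 5.1** By Lemma 2.1, the same sequence is generated by Nesterov's gradient method with step size $1$ for the smooth even function $M^F_1$. So the theorem of Bruck [11] for even functions does not extend to critical momentum. By Theorem 4.2 and Corollary 3.1(ii), it does extend to every subcritical choice.

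## 6 Applications: (SFOP) and (SFP)

We begin with several constraints. For $1\le i\le m$, let $A_i:H\to Y_i$ be a nonzero bounded linear operator into a Hilbert space, and let $f_i\in\Gamma(Y_i)$. Put

$$h_i:=M_1^{f_i}\circ A_i,\qquad\Phi:=h_1+\dots+h_m.$$

We assume that $\Omega_\Phi=\{x:A_ix\in\arg\min f_i\text{ for all }i\}$ is nonempty. Fix $\varepsilon\in(0,1)$ and sequences $\beta_n\in[\varepsilon,1/\varepsilon]$ and $\lambda_n\in[\varepsilon,2-\varepsilon]$. Given indices $i_n$, define

$$x_{n+1}=x_n-\lambda_n\|A_{i_n}\|^{-2}A_{i_n}^*\bigl(I-J^{f_{i_n}}_{\beta_n}\bigr)A_{i_n}x_n.\tag{6.1}$$

**Lemma 6.1** *There are $\eta_1,\eta_2>0$, depending only on $\varepsilon$ and the operators, such that for all $n$ and $y$,*

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\eta_1h_{i_n}(x_n)+\eta_2\Phi(y).\tag{6.2}$$

*If every index occurs among $i_n,\dots,i_{n+N-1}$, then, with constants $\eta_3,\eta_4>0$ depending also on $N$,*

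$$\|x_{n+N}-y\|^2\le\|x_n-y\|^2-\eta_3\Phi(x_n)+\eta_4\Phi(y).\tag{6.3}$$

*Proof* By Lemma 2.1, (6.1) is a gradient step for $M_{\beta_n}^{f_{i_n}}\circ A_{i_n}$. By (2.2), this function lies between $\varepsilon h_{i_n}$ and $h_{i_n}/\varepsilon$. So Lemma 2.3(ii) gives (6.2).

Let $\Sigma:=\sum_{j=n}^{n+N-1}h_{i_j}(x_j)$. By Lemma 2.3(i), $\|x_j-x_n\|^2$ is at most a constant times $\Sigma$ for $n\le j<n+N$. If $i_j=i$, the same lemma gives $h_i(x_n)\le2h_i(x_j)+\|A_i\|^2\|x_j-x_n\|^2$. So $\Phi(x_n)$ is at most a constant times $\Sigma$. Summing (6.2) gives (6.3). □

**Theorem 6.1** *Under the assumptions above, suppose that either*

(a) *for some $N$, every index occurs in any $N$ consecutive terms of $\{i_n\}$; or*

(b) *the $i_n$ are independent and identically distributed, and each index has positive probability.*

*Then* (6.1) *converges strongly from every starting point, almost surely in case* (b), *if and only if $\Phi$ has property* (S).

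*Proof* By (6.2), $\|x_n-p\|$ is nonincreasing for each $p\in\Omega_\Phi$. So $\{x_n\}$ converges as soon as a subsequence converges to a point of $\Omega_\Phi$.

(a) By (6.3), $\sum_k\Phi(x_{kN})<\infty$, and $\{x_{kN}\}$ is a descent method with $r_k=\Phi(x_{kN})$ and $e_k=0$. Apply Theorem 3.2.

(b) Let $U$ be the composition of the $m$ steps (6.1), taken in order with $\beta_n=\lambda_n=1$. By (a), property (S) means that every orbit of $U$ converges strongly. By (6.2), $\mathbb E\sum\Phi(x_n)<\infty$.

By (6.2) and (6.3), there is $\kappa\ge1$ with the following property. Let $x^+$ be either $Ux$ or the result of a random step from $x$. Then

$$\mathbb E\|x^+-y\|^2\le\|x-y\|^2\quad\text{if }\kappa\Phi(y)\le\Phi(x).\tag{6.4}$$

Fix $p\in\Omega_\Phi$. As in Case 2 of Theorem 3.1, (3.3) and (6.4) give

$$\mathbb E\bigl[\|x^+-v\|^2+(\kappa^2-1)\|x^+-p\|^2\bigr]\le\|x-v\|^2+(\kappa^2-1)\|x-p\|^2\quad\text{if }\Phi(v)\le\kappa\Phi(x).\tag{6.5}$$

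Each $x_n$ takes finitely many values, and all sequences below are uniformly bounded.

Assume (S). Fix $K$, and put $v_k:=U^kx_K$ and $k(K-1):=0$. If $\Phi(x_n)>0$, let $k(n)$ be the least $k\ge k(n-1)$ with $\Phi(v_k)\le\kappa\Phi(x_n)$. Otherwise $x_{n+1}=x_n$, and we put $k(n):=k(n-1)$. Apply (6.4) to the steps of $v_k$, and (6.5), conditionally on the past, to the steps of $x_n$. This gives, for $n\ge K$,

$$\mathbb E\|x_n-v_{k(n)}\|^2\le(\kappa^2-1)\bigl(\mathbb E\|x_K-p\|^2-\lim_j\mathbb E\|x_j-p\|^2\bigr).$$

The right side tends to $0$ as $K\to\infty$, and $\{v_{k(n)}\}$ converges in mean square. So $\{x_n\}$ is Cauchy in mean square. A subsequence then converges almost surely to a point of $\Omega_\Phi$, and so does the whole sequence.

Conversely, assume almost sure convergence from every starting point. Let $w_k:=U^kw_0$. We may suppose that $\Phi(w_k)>0$ for all $k$, since otherwise $\{w_k\}$ is eventually constant. Start (6.1) at $x_0=w_K$. Put $\nu_{K-1}:=0$, and let $\nu_k$ be the least $n\ge\nu_{k-1}$ with $\Phi(x_n)\le\kappa\Phi(w_k)$. These stopping times are almost surely finite.

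By (6.4) and optional stopping, $\mathbb E\|x_{\nu_k}-w_k\|^2\le\mathbb E\|x_{\nu_{k-1}}-w_k\|^2$. Apply (6.5) to the step from $w_k$ to $w_{k+1}$, with $v=x_{\nu_k}$. By induction, for $k\ge K$,

$$\mathbb E\|x_{\nu_k}-w_k\|^2\le(\kappa^2-1)\bigl(\|w_K-p\|^2-\lim_j\|w_j-p\|^2\bigr).$$

Since $\{x_{\nu_k}\}$ converges in mean square and $K$ is arbitrary, $\{w_k\}$ is a Cauchy sequence. □

**Remark 6.1** For finitely many closed convex sets with a common point, strong convergence of cyclic projections from every starting point is therefore independent of the cyclic order. It is equivalent to almost sure strong convergence of random projections. By Theorem 4.1, it is also equivalent to strong convergence of averaged projections. Some condition on the order is necessary: an arbitrary product of projections onto three subspaces need not converge strongly [30], although $\Phi$ is then even.

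We now return to (1.3). Subtracting the minima, we take $f\in\Gamma(H_1)$ and $g\in\Gamma(H_2)$.

**Theorem 6.2** *Suppose that* (SFOP) *has a solution, and put $\Phi:=M_1^f+M_1^g\circ A$. Let $T_n$ be given by* (1.2), *where $\varepsilon\le\beta_n\le1/\varepsilon$ and $\varepsilon\le\rho_n\|A\|^2\le2-\varepsilon$ for some $\varepsilon\in(0,1)$. Let $a_n,b_n,c_n\ge0$ satisfy*

$$a_n+b_n+c_n=1,\qquad\sum a_n<\infty,\qquad\sum c_n=\infty.$$

*Then* (1.3) *converges strongly for all $u,x_0\in H_1$ if and only if $\Phi$ has property* (S). *In particular, this holds for Moudafi's algorithm, where $a_n=b_n=0$.*

*Proof* The mapping $T_n$ is nonexpansive [7, Lemma 2.6] and consists of two steps of the form (6.1). By (6.3) and (2.1), the iteration $v_{n+1}=(1-c_n)v_n+c_nT_nv_n$ satisfies

$$\|v_{n+1}-y\|^2\le\|v_n-y\|^2+c_n\bigl(\eta_4\Phi(y)-\eta_3\Phi(v_n)\bigr).\tag{6.6}$$

So $\sum c_n\Phi(v_n)<\infty$, and this iteration is a descent method for $\Phi$ from any initial index. The sequence $\{x_n\}$ of (1.3) is bounded. If $v_K=x_K$, nonexpansiveness gives

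$$\sup_{n\ge K}\|x_n-v_n\|\le\sum_{j\ge K}a_j\|u-v_j\|.\tag{6.7}$$

If (S) holds, then $\{v_n\}$ converges, and the right side of (6.7) tends to $0$ as $K\to\infty$. So $\{x_n\}$ converges.

For the converse, let $w_{k+1}=J_1^\Phi w_k$. We may assume that $\Phi(w_k)>0$ for all $k$. Take $u=x_0=v_0=w_K$. By Theorem 3.1, there are nondecreasing indices $k(n)$ for which $\sup_{n\ge K}\|w_n-v_{k(n)}\|\to0$ as $K\to\infty$.

By (6.6), $\|v_j-w_K\|^2\le j\eta_4\Phi(w_K)$. So, by (6.7) with initial index $0$ and dominated convergence, $\sup_n\|x_n-v_n\|\to0$ as $K\to\infty$. Since $\{x_n\}$ converges for each $K$, the sequence $\{w_k\}$ is Cauchy. Theorem 3.2 gives (S). □

**Remark 6.2** Assume the hypotheses of [7, Theorem 5.2] without perturbations, except for $\sum a_n=\infty$, and assume that $\sup\beta_n<\infty$. That theorem and Theorem 6.2 together show that (1.3) converges strongly for all $u,x_0$ if and only if $\sum a_n=\infty$ or $\Phi$ has property (S).

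**Theorem 6.3** *Suppose that* (SFP) *has a solution. Put $h(x):=\frac12\operatorname{dist}(Ax,Q)^2$ and $\Phi:=\frac12\operatorname{dist}(\cdot,C)^2+h$. Fix any one of the following algorithms, together with its parameters:*

(a) *the CQ algorithm* (1.1), *with $\rho_n>0$, $\sum\rho_n=\infty$ and $\sup\rho_n\|A\|^2<2$;*

(b) *the self-adaptive algorithm of* [8], *that is,* (1.1) *with $\rho_n=\sigma_nh(x_n)/\|\nabla h(x_n)\|^2$, where $\varepsilon\le\sigma_n\le4-\varepsilon$ for some $\varepsilon\in(0,1)$, and $x_{n+1}=x_n$ if $h(x_n)=0$;*

(c) *the inertial algorithm* (4.2), *with $\varphi=h$, $J^\psi_\beta=P_C$, $0<\beta\le\|A\|^{-2}$ and $\theta\le1$ in* (4.3), *which includes FISTA.*

*This algorithm converges strongly from every $x_0\in C$ if and only if $\Phi$ has property* (S).

*Proof* Let $F:=h+i_C$, where $i_C$ is the indicator function of $C$. Algorithm (a) is a descent method for $F$ by Theorem 4.1. So is (c), by Theorem 4.2, because $\sqrt F$ is convex.

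For (b), let $y\in C$, $D_n:=\operatorname{dist}(Ax_n,Q)>0$ and $D:=\operatorname{dist}(Ay,Q)$. The characterization of $P_Q$ gives $\langle\nabla h(x_n),x_n-y\rangle\ge D_n^2-D_nD$. In particular $\nabla h(x_n)\ne0$, and

$$\|x_{n+1}-y\|^2\le\|x_n-y\|^2-\rho_nD_n\bigl(\tfrac\varepsilon2D_n-2D\bigr).$$

Since $\rho_n\ge\varepsilon/(2\|A\|^2)$, we get $D_n\to0$. So (b) is a descent method for $F$, with $r_n=F(x_n)$, $e_n=0$ and $\kappa=16/\varepsilon^2$.

By Theorem 3.2, each algorithm converges strongly exactly when $F$ has property (S). Finally, the CQ algorithm with constant step size $\|A\|^{-2}$ maps into $C$, and it is covered by Theorem 6.2 with $f=i_C$ and $g=i_Q$. Hence $F$ has property (S) if and only if $\Phi$ does. □

**Remark 6.3** By Corollary 3.1(i), the alternative in Theorem 6.3 is unchanged if $H_2$ is given an equivalent Hilbert norm. So preconditioning the data in this way cannot restore strong convergence. If $C=-C$ and $Q=-Q$, all the algorithms of Theorem 6.3 converge strongly. For $A=I$ and the two sets of Hundal [6], each of them fails to converge strongly from some starting point, for every admissible choice of its parameters.

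## References

1. Censor, Y, Elfving, T: A multiprojection algorithm using Bregman projections in a product space. Numer. Algorithms **8**, 221-239 (1994)
2. Byrne, C: Iterative oblique projection onto convex sets and the split feasibility problem. Inverse Probl. **18**, 441-453 (2002)
3. Moudafi, A: Split monotone variational inclusions. J. Optim. Theory Appl. **150**, 275-283 (2011)
4. Baillon, JB: Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$. J. Funct. Anal. **28**, 369-376 (1978)
5. Güler, O: On the convergence of the proximal point algorithm for convex minimization. SIAM J. Control Optim. **29**, 403-419 (1991)
6. Hundal, HS: An alternating projection that does not converge in norm. Nonlinear Anal. **57**, 35-61 (2004)
7. Chuang, CS: Strong convergence theorems for the split variational inclusion problem in Hilbert spaces. Fixed Point Theory Appl. **2013**, 350 (2013)
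8. López, G, Martín-Márquez, V, Wang, F, Xu, HK: Solving the split feasibility problem without prior knowledge of matrix norms. Inverse Probl. **28**, 085004 (2012)
9. Beck, A, Teboulle, M: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. **2**, 183-202 (2009)
10. Chambolle, A, Dossal, C: On the convergence of the iterates of the "fast iterative shrinkage/thresholding algorithm". J. Optim. Theory Appl. **166**, 968-982 (2015)
11. Bruck, RE: Asymptotic convergence of nonlinear contraction semigroups in Hilbert space. J. Funct. Anal. **18**, 15-26 (1975)
12. Brézis, H, Lions, PL: Produits infinis de résolvantes. Isr. J. Math. **29**, 329-345 (1978)
13. Attouch, H, Chbani, Z, Peypouquet, J, Redont, P: Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity. Math. Program. **168**, 123-175 (2018)
14. Bartz, S, Bauschke, HH, Gao, Y, Moursi, WM: Strong convergence of FISTA for affinely constrained convex quadratic minimization. arXiv:2604.01636 (2026)
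15. Bauschke, HH, Tung, TT: FISTA converges only weakly. arXiv:2612.10287 (2026)
16. Bauschke, HH, Matoušková, E, Reich, S: Projection and proximal point methods: convergence results and counterexamples. Nonlinear Anal. **56**, 715-738 (2004)
17. Passty, GB: Preservation of the asymptotic behavior of a nonlinear contraction semigroup by backward differencing. Houst. J. Math. **7**, 103-110 (1981)
18. Alvarez, F, Peypouquet, J: Asymptotic almost-equivalence of Lipschitz evolution systems in Banach spaces. Nonlinear Anal. **73**, 3018-3033 (2010)
19. Contreras, A, Peypouquet, J: Asymptotic equivalence of evolution equations governed by cocoercive operators and their forward discretizations. J. Optim. Theory Appl. **182**, 30-48 (2019)
20. Bauschke, HH, Combettes, PL: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
21. Xu, HK: Iterative algorithms for nonlinear operators. J. Lond. Math. Soc. **66**, 240-256 (2002)
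22. Daniilidis, A, Ley, O, Sabourau, S: Asymptotic behaviour of self-contracted planar curves and gradient orbits of convex functions. J. Math. Pures Appl. **94**, 183-199 (2010)
23. Combettes, PL: Quasi-Fejérian analysis of some optimization algorithms. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 115-152. Elsevier, Amsterdam (2001)
24. Brézis, H: Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert. North-Holland, Amsterdam (1973)
25. Attouch, H, Cabot, A: Convergence rates of inertial forward-backward algorithms. SIAM J. Optim. **28**, 849-874 (2018)
26. Nesterov, Y: A method of solving a convex programming problem with convergence rate $O(1/k^2)$. Sov. Math. Dokl. **27**, 372-376 (1983)
27. Jang, U, Ryu, EK: Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513 (2025)
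28. Boţ, RI, Fadili, J, Nguyen, DK: The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715 (2025)
29. Nesterov, Y: Introductory Lectures on Convex Optimization. Kluwer Academic, Boston (2004)
30. Kopecká, E, Müller, V: A product of three projections. Stud. Math. **223**, 175-186 (2014)
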